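# Optimal Approximation Exponents for Bottleneck Communication Delay Minimization on Circulant Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A round of synchronous decentralized learning lasts as long as its slowest link, so the placement of a network (NW) topology on physical machines matters. Hata & Niwa (2026) formulated this placement as minimization of the Bottleneck Communication Delay (BCD) on circulant digraphs. Their approximation ratio requires an assumption on the optimum and can be linear in the number of nodes $n$. We determine the best exponent achievable in polynomial time. For static circulant digraphs we give an $O(n^{1/4})$-approximation, and we prove that ratio $n^{1/4-\varepsilon}$ is NP-hard. For dynamic circulant digraphs we give an $O(n^{1/2})$-approximation, and we prove that ratio $n^{1/2-\varepsilon}$ is NP-hard. The algorithms need only metric delays. The hardness results hold with two skip widths and Euclidean delays in four dimensions.

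## 1. Introduction

Decentralized learning replaces a central server by repeated averaging along a sparse NW topology. Many topologies used for this purpose are circulant: node $i$ sends to node $i+s$ modulo $n$, for each $s$ in a set of skip widths. When delays differ between pairs of machines, the cost of a round depends on which machine plays which node.

Hata & Niwa (2026) gave a general solver for this assignment problem, BTSP-MSR. It lays the topology along a bottleneck traveling salesman tour, after multiplying the skip widths by a constant chosen to shorten them. Their Theorem 2 gives ratio $2g^*$, where $g^*$ is the resulting longest skip, averaged over rounds. It assumes that the optimal BCD is at least that of the ring. Their Theorem 3 reduces the dependence to a square root under Euclidean and probabilistic assumptions. Since $g^*$ can be $\Theta(n)$, these results leave open how well the BCD can be approximated.

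We settle this question up to a factor $n^{\varepsilon}$. Our solver, Gather-Tour, uses the fact that a good assignment forces every physical node to have many others nearby. It gathers physical nodes into large clusters and tours the clusters. A long skip then crosses only a few clusters.

| NW topology | Hata & Niwa, Theorem 2 | This paper | NP-hard ratio |
|---|---|---|---|
| Static | $2g^*$, up to $\Theta(n)$ | $O(\min\{n^{1/4},\sqrt{g^*}\})$ | $n^{1/4-\varepsilon}$ |
| Dynamic | $2g^*$, up to $\Theta(n)$ | $O(n^{1/2})$ | $n^{1/2-\varepsilon}$ |

The paper makes three contributions.

**A Solver Based on Clusters (Sec. 4.1–4.2).** We pair an ordering of the physical nodes with orderings of the virtual nodes that are derived from volume growth and Fourier analysis.

**Approximation Ratios for All Metrics (Sec. 4.3).** Theorems 1 and 2 give the ratios in the table. For static topologies, the square-root dependence on $g^*$ holds for every metric.

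**Matching Hardness (Sec. 5).** Theorems 3 and 4 show that neither exponent can be lowered unless P = NP.

## 2. Problem Formulation

**(a) Circulant Digraphs.** The virtual nodes are the elements of $\mathbb Z_n$. A topology is a list of nonempty sets $S^{(0)},\dots,S^{(\tau-1)}\subseteq\mathbb Z_n\setminus\{0\}$. Round $l$ uses the edges $(i,i+s)$ with $s\in S^{(l)}$. The topology is *static* if $\tau=1$, and then we write $S=S^{(0)}$. The *dynamic* problem allows any $\tau$.

Let $|x|_n$ be the distance from $x$ to the nearest multiple of $n$. The quantity in the BTSP-MSR guarantee is
$$g^*=\min_{\gcd(c,n)=1}\ \frac1\tau\sum_{l}\max_{s\in S^{(l)}}|cs|_n .$$

**(b) Bottleneck Communication Delay.** The $n$ physical nodes carry a metric $d$. An assignment $\pi$ is a bijection from $\mathbb Z_n$ to the physical nodes. Put
$$\|s\|_\pi=\max_i d(\pi(i),\pi(i+s)),\qquad \varphi(\pi)=\frac1\tau\sum_l\max_{s\in S^{(l)}}\|s\|_\pi .$$
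The goal is to minimize the BCD $\varphi$. Its minimum is denoted by $\mathrm{OPT}$.

A *norm* on a finite abelian group is a nonnegative, symmetric, subadditive function that vanishes exactly at $0$. Every $\|\cdot\|_\pi$ is a norm. We write $\langle W\rangle$ for the subgroup generated by $W$, and $x_+=\max\{x,0\}$.

Subadditivity alone gives a logarithmic ratio for two common topologies.

**Proposition 1.** *For the exponential and 1-peer exponential graphs, every assignment has ratio at most $\lceil\log_2n\rceil$.*

*Proof.* These graphs use the skips $2^l$ with $0\le l<\lceil\log_2n\rceil$, either all at once or one per round. Every element of $\mathbb Z_n$ is a sum of distinct such skips. For an optimal $\pi^*$, all delays are therefore at most $\sum_l\|2^l\|_{\pi^*}\le\lceil\log_2n\rceil\,\mathrm{OPT}$. ∎

The difficult topologies have large diameter. For $n=m^2$ and $S=\{1,m\}$, both the diameter and $g^*$ are of order $\sqrt n$.

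## 3. Related Works

**(a) Bottleneck Solvers.** The ring admits a 2-approximation (Parker & Rardin, 1984), which Hata & Niwa (2026) extended to circulant digraphs. We know of no later improvement of their general guarantee. Our clustering routine combines three known tools: threshold graphs (Hochbaum & Shmoys, 1986), clustering with a minimum cluster size (Aggarwal et al., 2010), and Hamiltonian paths in the cube of a tree (Sekanina, 1960).

**(b) Growth in Abelian Groups.** Lexicographic representatives of sums were used by Nathanson & Ruzsa (2002). Eliahou & Mazumdar (2022) applied Macaulay's theorem to sumsets. Lemma 2 builds on both ideas. Lemma 3 adapts the familiar step from small doubling to a large Fourier coefficient (see Green & Ruzsa, 2006).

**(c) Hardness of Embeddings.** Hassin et al. (2009) studied metric quadratic assignment with a sum objective. Matoušek & Sidiropoulos (2010) proved polynomial inapproximability for two-sided distortion. The BCD is a one-sided bottleneck objective with a circulant domain, and it needs different reductions. Our static reduction uses the tree-approximation argument of Gromov (1987). It is guided by the principle that a cube complex without large grids of crossing hyperplanes is hyperbolic (see Hagen, 2014). Our dynamic reduction is modeled on the intersection problem for automata (Kozen, 1977).

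## 4. Proposed Method

Sec. 4.1 gives three ordering lemmas, Sec. 4.2 assembles the solver, and Sec. 4.3 states its guarantees. Proofs are in Appendices B and C.

### 4.1. Orderings of Physical and Virtual Nodes

**(a) Physical Nodes.** Let $Y$ be a finite metric space, and let $1\le w\le q$ be integers with $q$ dividing $|Y|$. The *threshold graph* $Y_r$ joins points at distance at most $r$. Call $r$ *feasible* if

- every closed ball of radius $r$ contains at least $w$ points, and
- every component of $Y_r$ has size divisible by $q$.

**Lemma 1** (Gathering). *A polynomial-time routine $\mathrm{Gather}(Y,q,w)$ partitions $Y$ into sequences of length $q$ with the following property. For every feasible $r$, two points that are $p$ positions apart in a sequence have distance at most $(15\lceil p/w\rceil+4)r$.*

**(b) Virtual Nodes in a Static Topology.** Consider the undirected graph on $\langle S\rangle$ with edges $\{x,x+s\}$ for $s\in S$. Let $\nu_j$ count the nodes at graph distance $j$ from $0$. Put
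$$q=|\langle S\rangle|,\qquad H=\max_j\nu_j,\qquad v(r)=\sum_{j\le r}\nu_j.$$
In breadth-first order, each edge spans fewer than $2H$ positions. The next lemma shows that a small ball already has $H$ nodes.

**Lemma 2** (Balls and Layers). *For every integer $r\ge0$, we have $v(r)\ge\min\{H,r^2/2\}$. Moreover, $v(\lfloor9q^{1/4}\rfloor)\ge H$.*

**(c) Virtual Nodes in a Dynamic Topology.** Different skips may now have very different optimal delays. We need an order in which each skip spans a number of positions controlled by its own delay.

**Lemma 3** (Ordering by a Multiplier). *Let $\|\cdot\|$ be a norm on $\mathbb Z_q$ and let $B(u)=\{y:\|y\|\le u\}$. Let $T>0$, $R\ge\sqrt q$ and $w=|B(RT)|$. Suppose that $\langle B(T)\rangle\not\subseteq B(RT)$. Then $w\ge R$, and some $c\in\mathbb Z_q$ has the following property. If $\mathbb Z_q$ is sorted by $|cy|_q$, with arbitrary ties, then for all $y$ and $s$ the positions of $y$ and $y+s$ differ by at most*
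$$2^{13}\,w\,(1+\|s\|/T).$$

### 4.2. Gather-Tour

**Algorithm 1** (Static Gather-Tour).

1. Set $q=|\langle S\rangle|$ and $w=\min\{H,g^*\}$.
2. If $H\le g^*$, list $\langle S\rangle$ in breadth-first order. Otherwise sort it by $|cx|_n$, where $c$ attains $g^*$. Order the other cosets by translation.
3. Run $\mathrm{Gather}$ on the physical nodes with parameters $q,w$.
4. Assign each coset, in order, to one of the sequences.

The dynamic solver gathers repeatedly. A *plan* consists of an ordered factorization $n=q_1\cdots q_k$ with all $q_j\ge2$, together with $w_j\in\{1,\dots,q_j\}$ and $c_j\in\mathbb Z_{q_j}$. Let $\Lambda_j\le\mathbb Z_n$ be the subgroup of order $n_j=q_1\cdots q_j$. We identify $\Lambda_j/\Lambda_{j-1}$ with $\mathbb Z_{q_j}$ through the generator $n/n_j$.

**Algorithm 2** (Dynamic Gather-Tour). Perform these steps for every plan, and return the assignment with the least BCD.

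1. The level-0 *blocks* are the single physical nodes.
2. For $j=1,\dots,k$, choose one representative node in each level-$(j-1)$ block. Run $\mathrm{Gather}$ on the representatives with parameters $q_j,w_j$. Each output sequence defines a level-$j$ block with $q_j$ ordered sub-blocks.
3. Match $\mathbb Z_n$ with the level-$k$ block and proceed downward. Suppose that $z+\Lambda_j$ is matched with a block. Sort the cosets $z+y\,n/n_j+\Lambda_{j-1}$, for $y\in\mathbb Z_{q_j}$, by $|c_jy|_{q_j}$, and match them with the sub-blocks in order.

By induction on $n$ there are at most $n^2$ ordered factorizations, because $\sum_{q\ge2}q^{-2}<1$. Hence there are at most $n^4$ plans, and both algorithms run in polynomial time.

### 4.3. Approximation Ratio Analyses for Gather-Tour

**Theorem 1** (Static Topologies). *For every metric and every static circulant digraph, Algorithm 1 returns $\pi$ with*
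$$\varphi(\pi)\le49\min\Big\{9n^{1/4},\ \big\lceil\sqrt{2g^*}\,\big\rceil\Big\}\cdot\mathrm{OPT}.$$

**Theorem 2** (Dynamic Topologies). *There is an absolute constant $C$ with the following property. For every metric and every assignment $\pi^*$, some plan produces an assignment $\pi$ with*
$$\|s\|_\pi\le C\sqrt n\,\|s\|_{\pi^*}\qquad\text{for all }s\in\mathbb Z_n .$$
*In particular, Algorithm 2 is a $C\sqrt n$-approximation for every $\tau$.*

The list of candidates in Theorem 2 depends only on the metric, so one list serves all circulant topologies.

## 5. Hardness of Approximation

Both exponents are optimal. The proofs are in Appendix D.

**Theorem 3** (Static Hardness). *For every fixed $\varepsilon\in(0,1/4)$, it is NP-hard to approximate the static BCD within $n^{1/4-\varepsilon}$. This holds for $n=m^2$, $S=\{1,m\}$, and Euclidean delays between points of $\mathbb R^4$.*

This topology is a twisted square torus. A satisfying assignment of a formula lets the torus cover the physical nodes with short edges. If the formula is unsatisfiable, short edges force $m$ virtual nodes into a region with fewer than $m$ physical nodes.

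**Theorem 4** (Dynamic Hardness). *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to approximate the dynamic BCD within $n^{1/2-\varepsilon}$. This holds with one skip per round, two distinct skips overall, $\tau\le\sqrt n$, and Euclidean delays between points of $\mathbb R^4$.*

Here a frequent skip confines each of several virtual rings to its own clause. A rare skip forces the rings to agree on a truth assignment.

## 6. Conclusion

Unless P = NP, the best polynomial-time exponent for BCD minimization is $1/4$ on static circulant digraphs and $1/2$ on dynamic ones. Gather-Tour attains both for arbitrary metric delays. Guarantees with smaller exponents must therefore use further structure in the topology or in the physical NW.

## Impact Statement

This work is theoretical. It identifies which worst-case guarantees are possible for placing distributed training jobs, and it raises no concerns beyond those of efficient training in general.

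## A. Limitations and Future Work

**Constants.** The improvement is asymptotic. The constants are large, especially in Theorem 2, and we report no experiments. Returning the better of our assignment and that of BTSP-MSR keeps both guarantees.

**Restricted instances.** The instances of Theorem 3 contain the ring, so they satisfy the assumption $\min_\pi\|1\|_\pi\le\mathrm{OPT}$ of Hata & Niwa. Those of Theorem 4 need not satisfy it. For dynamic instances under that assumption, our results only place the best exponent in $[1/4,1/2]$. We also do not know whether exponential graphs admit a constant ratio.

## B. Proofs of Lemmas 1–3 (Sec. 4.1)

### B.1. Proof of Lemma 1

The least feasible $r$ is zero or a pairwise distance, so it can be computed. It suffices to prove the bound for this $r$. Treat each component of $Y_r$ separately.

Choose a maximal set of centers in the component with pairwise distances greater than $2r$. Assign each point to a nearest center. Each cluster has radius at most $2r$. It contains the $r$-ball of its center, so it has at least $w$ points.

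Call two clusters adjacent if an edge of $Y_r$ joins them. This graph is connected, and adjacent clusters have centers within $5r$. Traverse a spanning tree depth-first, listing even-depth vertices on entry and odd-depth vertices on exit. Consecutive vertices in this list are at tree distance at most 3, so consecutive centers are within $15r$.

List the points cluster by cluster, and cut the list into sequences of length $q$. Points that are $p$ positions apart lie in clusters at most $\lceil p/w\rceil$ places apart. Their distance is at most $2r+15\lceil p/w\rceil r+2r$. ∎

### B.2. Proof of Lemma 2

We use two forms of Macaulay's theorem. Let $\mathcal D\subseteq\mathbb N^k$ be closed under decreasing coordinates, and let $\nu_j$ count its vectors of coordinate sum $j$. For $j\ge1$:

- **(M1)** If $\nu_j\le j$, then $\nu_{j-1}\ge\nu_j$ (Macaulay, 1927).
- **(M2)** If $\nu_j\ge\binom{j+a}{j}$ for a real $a\ge0$, then $\nu_{j-1}\ge\binom{j-1+a}{j-1}$ (Björner et al., 1987; see also Eliahou, 2018).

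Write $S\cup(-S)=\{s_1,\dots,s_k\}$. Represent each $x\in\langle S\rangle$ as $\sum\alpha_is_i$, choosing $\alpha\in\mathbb N^k$ with least coordinate sum and breaking ties lexicographically. The chosen vectors are closed under decreasing coordinates. Indeed, if $\beta\le\alpha$ had a better replacement $\beta'$, then $\alpha-\beta+\beta'$ would be better than $\alpha$. Thus (M1) and (M2) apply to the layer sizes.

Let $t$ be the first index with $\nu_t=H$. Then $v(r)\ge H$ for $r\ge t$, and we may assume $t\ge1$. By (M1), $H\ge t+1$. Hence $H=\binom{t+b-1}{t}$ for a real $b\ge2$. Iterating (M2) and summing gives
$$v(r)\ge\binom{r+b}{r}\qquad(0\le r\le t).\tag{1}$$
Since $b\ge2$, this proves the first claim.

If $b\ge4$, then $q\ge\binom{t+4}{4}\ge(t/3)^4$. So $t\le3q^{1/4}$, and the second claim follows.

If $2\le b<4$, Bernoulli's inequality gives
$$H=\prod_{i=1}^t\Big(1+\frac{b-1}i\Big)\le(t+1)^{b-1},\qquad \binom{r+b}{r}\ge\binom{r+4}{4}^{b/4}\ge\Big(\frac{r+1}3\Big)^b .$$
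Taking $r=t$ in (1) yields $t+1\le3q^{1/b}$. Since $(b-1)/b\le b/4$, we obtain $H\le(3q^{1/4})^b$. For $r=\lfloor9q^{1/4}\rfloor$, either $r\ge t$, or (1) gives $v(r)\ge((r+1)/3)^b\ge H$. ∎

### B.3. Proof of Lemma 3

Put $r=RT$, and choose $x\in\langle B(T)\rangle$ with $\|x\|>r$.

**Step 1: a scale with bounded growth.** Walk from $0$ to $x$ with steps in $B(T)$. The norms along this walk meet every interval $((i-1)T,iT]$ with $1\le i\le R$. Counting $0$ as well, we get
$$|B(u)|\ge u/T\qquad(0<u\le r).$$
In particular, $w\ge R$.

Let $u$ be the first number in $r,r/8,r/8^2,\dots$ with $|B(u)|\le64|B(u/8)|$. It exists because the balls shrink to $\{0\}$. Put $b=|B(u)|$. Then
$$w\ge(r/u)^2\,b\ge R^2T/u\ge qT/u.\tag{2}$$

**Step 2: a large Fourier coefficient.** Let $f(y)=(u/4-\|y\|)_+$ and $F=\sum_yf(y)$. Since $f\ge u/8$ on $B(u/8)$, we have $F\ge ub/2^9$. The coefficients $\hat f(c)=\sum_yf(y)e^{2\pi \mathrm{i}cy/q}$ are real, because $f$ is symmetric.

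The fourfold convolution of $f$ is supported in $B(u)$, so it vanishes at $-x$. Therefore $\sum_c\hat f(c)^4e^{2\pi \mathrm{i}cx/q}=0$. It follows that the indices with $cx\ne0$ carry at least half of $\sum_c\hat f(c)^4$. Parseval's identity and Cauchy–Schwarz give
$$\sum_c\hat f(c)^4=q\sum_y(f*f)(y)^2\ge \frac{qF^4}{b},\qquad \sum_c\hat f(c)^2\le \frac{quF}4 .$$
Hence some $c$ with $cx\ne0$ satisfies $\hat f(c)^2\ge2F^3/(ub)\ge(ub/2^{13})^2$.

For every $s$,
$$\frac{4|cs|_q}{q}\,|\hat f(c)|\le|1-e^{2\pi \mathrm{i}cs/q}|\,|\hat f(c)|\le\sum_y|f(y+s)-f(y)|\le2b\|s\| .$$
Together with (2), this gives
$$|cs|_q\le2^{12}\,w\,\|s\|/T.\tag{3}$$

**Step 3: ties.** Let $\kappa=\gcd(c,q)$. Since $cx\ne0$, some $s_0\in B(T)$ has $cs_0\ne0$. Thus $\kappa\le|cs_0|_q\le2^{12}w$.

The values $|cy|_q$ are multiples of $\kappa$, and each is taken at most $2\kappa$ times. The values at $y$ and $y+s$ differ by at most $|cs|_q$. Their positions therefore differ by at most $2|cs|_q+2\kappa$. Now apply (3). ∎

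## C. Approximation Ratio Analyses of Gather-Tour (Sec. 4.3)

### C.1. Proof of Theorem 1

Let $\pi^*$ be optimal, and let $\rho$ be the least positive integer with $v(\rho)\ge w$. By Lemma 2,
$$\rho\le\min\{9n^{1/4},\lceil\sqrt{2g^*}\rceil\}.$$

We claim that $r=\rho\cdot\mathrm{OPT}$ is feasible. The $r$-ball around $\pi^*(i)$ contains the images of the $v(\rho)\ge w$ virtual nodes within $\rho$ edges of $i$. The image of each coset of $\langle S\rangle$ is connected in the threshold graph. Each component is thus a union of such images, and its size is divisible by $q$.

In breadth-first order, an edge spans at most $2H-1$ positions. In the other order it spans at most $2g^*+1$ positions, because $|cx|_n$ changes by at most $g^*$ and takes each value at most twice. So the chosen order has spans at most $3w$. Lemma 1 bounds every edge delay by $49r$. ∎

### C.2. Proof of Theorem 2

Write $\|\cdot\|=\|\cdot\|_{\pi^*}$ and $R=\sqrt n$.

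**Step 1: the plan.** Start from $\Lambda_0=\{0\}$. While $\Lambda_{j-1}\ne\mathbb Z_n$, put
$$t_j=\min_{s\notin\Lambda_{j-1}}\|s\|,\qquad T_j=140\,t_j,\qquad r_j=RT_j .$$
Give $\mathbb Z_n/\Lambda_{j-1}$ the quotient norm, which is the least norm in a coset, and denote its balls by $\bar B$. There are two cases.

- *Short level:* $\langle\bar B(T_j)\rangle\subseteq\bar B(r_j)$. Put $W_j=\langle\bar B(T_j)\rangle$.
- *Long level:* otherwise. Put $W_j=\bar B(r_j)$.

Define $\Lambda_j$ by $\Lambda_j/\Lambda_{j-1}=\langle W_j\rangle$. Let $q_j\ge2$ be the order of this quotient, and let $w_j=|W_j|$. At a short level take $c_j=0$. At a long level take $c_j$ from Lemma 3, applied to $\langle W_j\rangle$ with $T=T_j$.

At a short level, $w_j=q_j$ and $t_{j+1}>T_j$. At a long level, $q_j/w_j\le n/R=R$ and $t_{j+1}>r_j$. In both cases, if level $j+1$ exists, then
$$r_{j+1}\ge140\,(q_j/w_j)\,r_j.\tag{4}$$

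**Step 2: the blocks.** We prove the following statement by induction on $j$.

> **(I$_j$)** Every level-$(j-1)$ block has diameter at most $r_j$, and every element of $\Lambda_{j-1}$ has norm at most $r_j$.

It is trivial for $j=1$. Assume (I$_j$). The preimage of $W_j$ in $\mathbb Z_n$ has $w_jn_{j-1}$ elements, all of norm at most $2r_j$, and it generates $\Lambda_j$.

Consequently, every physical ball of radius $2r_j$ meets at least $w_j$ level-$(j-1)$ blocks. Their representatives lie within $3r_j$ of its center.

Also, the image under $\pi^*$ of a coset of $\Lambda_j$ is connected by steps of length at most $2r_j$. The representatives of the blocks it meets are connected by steps of length at most $4r_j$. So, for each component of the representatives at threshold $4r_j$, the union of its blocks is a union of coset images. The number of these blocks is therefore divisible by $q_j$.

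Thus $4r_j$ is feasible in the $j$th call of Gather. By Lemma 1, take two nodes of a level-$j$ block whose sub-blocks are $p$ positions apart. Their distance is at most
$$(15\lceil p/w_j\rceil+4)\,4r_j+2r_j\le(60p/w_j+78)\,r_j.\tag{5}$$
Since $p<q_j$ and $w_j\le q_j$, level-$j$ blocks have diameter at most $138(q_j/w_j)r_j$.

The set $W_j$ is symmetric and contains $0$. In its Cayley graph on $\langle W_j\rangle$, closed neighborhoods have $w_j$ elements. Those of every third vertex on a shortest path are disjoint, so this graph has diameter at most $3q_j/w_j$. Elements of $\Lambda_j$ therefore have norm at most $(3q_j/w_j+1)r_j$. By (4), the two bounds give (I$_{j+1}$).

**Step 3: the skips.** Let $s\in\Lambda_j\setminus\Lambda_{j-1}$, so that $T_j\le140\|s\|$. For every $i$, the nodes $\pi(i)$ and $\pi(i+s)$ lie in one level-$j$ block. Their sub-blocks are at most $2^{13}w_j(1+\|s\|/T_j)$ positions apart. This is Lemma 3 at a long level, and it is trivial at a short level. By (5),
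$$\|s\|_\pi=O\big((1+\|s\|/T_j)\,RT_j\big)=O(\sqrt n\,\|s\|),$$
with an absolute implied constant. Taking $\pi^*$ optimal and averaging the maxima over rounds gives the approximation ratio. ∎

## D. Proofs of Theorems 3 and 4 (Sec. 5)

Both reductions start from 3-SAT with three distinct variables per clause. Each constructs a multiset in $\mathbb Z^4$, and we measure distances in the maximum norm. Moving points by less than $1/2$ makes them distinct and changes $\varphi$ by at most 1. Passing to the Euclidean norm changes $\varphi$ by a factor of at most 2. Neither change affects the exponents.

For a positive integer $h$, define
$$\gamma_{i,a}(u)=\big(ih+u,\ a\min\{u,h-u\}\big)\in\mathbb R^2\qquad(0\le u\le h).$$
We call this curve *strand $a$ of bundle $i$*. The strands of a bundle share their endpoints, and each bundle ends where the next begins.

### D.1. Proof of Theorem 3

**Construction.** By padding, assume that there are $N$ variables and $N$ clauses, with $N$ large in terms of $\varepsilon$. Fix an integer $\theta\ge1$ with $\theta/(4\theta+6)>1/4-\varepsilon$. Put
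$$h=2N^\theta+1,\qquad M=N^3h,\qquad m=242Mh,\qquad n=m^2.$$

Place bundles $0,\dots,M-1$ in each of two planes.

- In the first plane, bundle $i$ represents variable $i\bmod N$. Its strands $a\in\{0,1\}$ represent the truth values.
- In the second plane, bundle $j$ represents clause $j\bmod N$. Its strands $b\in\{0,1,2\}$ represent the literals.

A variable strand and a clause strand *conflict* if that value of the variable falsifies that literal.

For each *cell* $(i,j)$, write $[a,u;b,v]=(\gamma_{i,a}(u),\gamma_{j,b}(v))$. When a parameter is zero, its strand is irrelevant and we write a dot. A *tile* is a multiset of $h^2$ points indexed by $u,v\in\{0,\dots,h-1\}$, of one of the following types.

| Tile | Points |
|---|---|
| face of $(a,b)$ | $[a,u;b,v]$ |
| ramp of $a$, or of $b$ | $[a,u;\cdot,0]$, or $[\cdot,0;b,v]$ |
| corner of $a$, or of $b$ | $[a,\min\{u,v\};\cdot,0]$, or $[\cdot,0;b,\min\{u,v\}]$ |
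| blank | $[\cdot,0;\cdot,0]$ |

Each cell contributes these tiles:

1. for each nonconflicting pair $(a,b)$, four faces, four corners of $a$, and four corners of $b$;
2. for each of its five strands, 480 ramps and 16 corners;
3. enough blanks to bring the total to $242^2$ tiles.

This gives $n$ physical nodes in polynomial time. We show that $\mathrm{OPT}\le2$ if the formula is satisfiable, and that $\mathrm{OPT}>h/20$ otherwise. Since $n=\Theta(N^{4\theta+6})$, this proves the theorem.

Identify the virtual node $x+my$ with $(x,y)\in\{0,\dots,m-1\}^2$. As an undirected graph, the topology contains this square grid.

**Satisfiable formulas.** Fix a satisfying assignment and one true literal in each clause. This selects a nonconflicting pair $(a^*,b^*)$ in each cell.

Fold the virtual nodes by
$$(x,y)\mapsto(\min\{x,m-1-x\},\ \min\{y,m-1-y\}).$$
This map is four-to-one onto a grid of side $121Mh$. It sends every edge of the topology, including the wrap-around edges, to an edge or a vertex.

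Divide the folded grid into $M^2$ squares of side $121h$, one for each cell. In local coordinates, map a square by
$$(x,y)\mapsto[a^*,(x-120h)_+;\ b^*,(y-120h)_+].$$
Adjacent nodes have images within distance 2, also across the borders between squares. The four copies of a square use four faces of $(a^*,b^*)$, 480 ramps of $a^*$, 480 ramps of $b^*$, and blanks. Each copy has a blank area of $120\times120$ tiles.

We place the unused nonblank tiles in one such area, as rectangular *islands*. For an entry of an island, let $x$ be its distance to the nearest boundary column and $y$ its distance to the nearest boundary row.

- A *hill* for $(a,b)$ occupies $4\times4$ tiles. Its entries are $[a,\min\{x-h,y\}_+;\ b,\min\{y-h,x\}_+]$. It uses four faces, four corners of $a$, four corners of $b$, and four blanks.
- A *ridge* of length $p$ for a strand occupies $2\times(p+2)$ tiles. Its parameter on that strand is $\min\{x,y\}$, and its other parameter is zero. It uses $2p$ ramps and four corners.

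Adjacent entries of an island are within distance 2, and all its boundary entries equal the blank point. Inserting islands therefore keeps every edge delay at most 2.

Insert the following islands:

- a hill for each unselected nonconflicting pair;
- four ridges of length 60 for each unselected strand;
- five ridges of length 0 for each of the two selected strands.

This uses exactly the remaining nonblank tiles. There are at most $5+12+10=27$ islands, each fitting in $4\times62$ tiles, so they fit in the blank area. The total number of tiles is unchanged, so the number of blanks is also correct. We obtain a bijection with $\varphi\le2$.

**Unsatisfiable formulas.** Suppose that the formula is unsatisfiable and that $\varphi(\pi)\le h/20$.

*Step 1: labeled curves.* Triangulate the square grid with parallel diagonals. The vertices of a triangle have images within $h/10$ of one another. Let $\xi$ and $\eta$ be the first and third coordinates of $\pi$, extended linearly over each triangle.

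Since $h$ is odd, the level set $\{\xi=(i+\frac12)h\}$ contains no vertex. Its components are simple closed curves, or simple arcs ending on the boundary. Call them the *variable curves* of bundle $i$. Define *clause curves* from $\eta$ in the same way. Each curve separates the square into two sides, and distinct curves of the same kind are disjoint.

If a triangle meets a curve, its vertices have parameters in $[0.4h,0.6h]$ in that bundle. In this range, different strands are more than $h/10$ apart. The three vertices thus lie on one strand. This strand is constant along the curve, and we use it as the curve's label.

If a variable curve meets a clause curve, a vertex of a common triangle has both parameters nonzero. Its image belongs to a face tile. Hence **the labels of two curves that meet do not conflict**.

*Step 2: two tree distances.* The variable curves cut the square into regions. These regions are the vertices of a tree whose edges are the curves. Root this tree and mark its edges from the top down, as follows. Consider an edge together with the maximal run of unmarked edges directly above it. Mark the edge if these edges represent all $N$ variables.

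For grid vertices $z,z'$, let $\Delta_1(z,z')$ count the marked curves separating them. We need two properties.

**(P1)** *A tree path with three marked edges represents every variable.*

Indeed, two of the marked edges lie on one descending part of the path. The marking rule for the lower one gives the claim.

**(P2)** $|\xi(z)-\xi(z')|\le(\Delta_1(z,z')+2)Nh$.

To see this, note that curves bordering one region have bundle indices differing by at most 1. A descending path of unmarked edges misses some variable, so it has at most $N-1$ distinct indices. The tree path between $z$ and $z'$ consists of $\Delta_1$ marked edges and at most $\Delta_1+2$ such unmarked paths. It therefore has at most $(\Delta_1+2)N-2$ distinct indices. On the other hand, every level $(i+\frac12)h$ between $\xi(z)$ and $\xi(z')$ occurs on this path. There are at least $|\xi(z)-\xi(z')|/h-1$ such levels, which proves (P2).

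Define $\Delta_2$ from the clause curves in the same way. It satisfies (P1) for clauses and (P2) for $\eta$. Put $\Delta=\Delta_1+\Delta_2$. This is a pseudometric, and $\Delta\le2$ on each edge of the triangulation.

*Step 3: a four-point inequality.* For any four grid vertices,
$$\Delta(z_1,z_2)+\Delta(z_3,z_4)\le\max\{\Delta(z_1,z_3)+\Delta(z_2,z_4),\ \Delta(z_1,z_4)+\Delta(z_2,z_3)\}+4.\tag{6}$$

A marked curve that separates one point from the other three contributes equally to the three sums. One that splits the points into two pairs contributes 0 to the sum with that pairing and 2 to each other sum. If (6) fails, at least three marked curves induce the split $13|24$, and at least three induce $14|23$.

Every curve inducing the first split meets every curve inducing the second. This is because, for two disjoint curves, one of the four intersections of their sides is empty. So the curves inducing one split are variable curves, and those inducing the other are clause curves.

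In a tree, the edges inducing a given split into two pairs form a path. By (P1), our two paths represent all variables and all clauses. Choose from them one curve for each variable and one for each clause. Every chosen variable curve meets every chosen clause curve, so no two labels conflict. The labels then give a satisfying assignment, a contradiction. This proves (6).

*Step 4: a crowded region.* Fix a grid vertex $z_0$, and put
$$(z|z')=\tfrac12\big(\Delta(z_0,z)+\Delta(z_0,z')-\Delta(z,z')\big).$$
Inequality (6) gives
$$(z|z'')\ge\min\{(z|z'),(z'|z'')\}-2.\tag{7}$$

Color each vertex $z$ by the parity of $\lfloor\Delta(z_0,z)/2\rfloor$. The Hex theorem (Gale, 1979) states that every two-coloring of this triangulated grid has a monochromatic path joining two opposite sides. Take such a simple path $P$. It has at least $m$ and at most $n$ vertices.

The number $\lfloor\Delta(z_0,z)/2\rfloor$ changes by at most 1 along an edge, so it is constant on $P$. Thus $\Delta(z_0,z)\in\{t,t+1\}$ on $P$ for some $t$. Consecutive vertices of $P$ satisfy $(z|z')\ge t-1$. Halving subpaths repeatedly and applying (7) gives
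$$(z|z')\ge t-1-2\lceil\log_2n\rceil\qquad\text{for all }z,z'\in P.$$
Hence $\Delta(z,z')\le4+4\lceil\log_2n\rceil$ on $P$.

By (P2), the images of $P$ lie in $O(N^2\log^2n)$ cells. Each cell has $242^2h^2$ physical nodes, and $\pi$ is injective. Therefore
$$242N^3h^2=m=O(N^2h^2\log^2n).$$
Since $\log n=O(\theta\log N)$, this is false for large $N$. ∎

### D.2. Proof of Theorem 4

**Construction.** Let the formula have $N\ge4$ variables and $K\ge2$ clauses, indexed from zero. Let $\ell\ge100$ be an integer to be chosen, and put $h=\ell^2$. Use bundles $0,\dots,N-1$ with strands $0$ and $1$, followed by bundle $N$ with strand $0$ only.

Encode an assignment to the three variables of clause $j$ as $\alpha\in\{0,\dots,7\}$. For $z\in\{0,1\}^N$, let $z|_j$ be its restriction to those variables. For a point $y$ on a strand, put
$$P(j,\alpha,y)=\big(y_1,\ y_2,\ j\ell,\ \alpha\min\{\ell,\ y_1,\ (N+1)h-y_1\}\big).$$
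Define two kinds of sequences for clause $j$.

- The *route* of $z$ lists $P(j,z|_j,\gamma_{i,z_i}(u))$ for $0\le i<N$ and integers $0\le u<h$, in increasing order of the first coordinate.
- For each of the seven satisfying $\alpha$, the *exit* of $\alpha$ lists $P(j,\alpha,\gamma_{N,0}(u))$ for $u=0,\dots,h-1$.

Let $Z$ be a list of at most $(2N)^4$ vectors in $\{0,1\}^N$ that contains $0$ and is uniform on every four coordinates. Such lists are standard (see Alon et al., 1986). To obtain one, take the smallest binary field with at least $N$ elements. Evaluate all polynomials of degree at most 3 at $N$ distinct field elements, and keep one fixed coordinate bit of each value.

The physical nodes of clause $j$ are two copies of the route of each $z\in Z$ and two copies of each exit. Their number is $m=(2N|Z|+14)h$, and we put $n=Km$.

The nodes of clause $j$ in bundle $i<N$ depend only on the distribution of $(z_i,z|_j)$, which involves at most four coordinates. So **the multiset of nodes is unchanged if $Z$ is replaced by any translate $Z\oplus z^*$**.

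Take $\tau=\ell$, with $S^{(0)}=\{1\}$ and $S^{(l)}=\{K\}$ for $l\ge1$. Then
$$\varphi(\pi)=\frac1\ell\|1\|_\pi+\frac{\ell-1}\ell\|K\|_\pi .$$

**Satisfiable formulas.** Let $z^*$ satisfy the formula. For each clause, traverse the route of every $z\in Z\oplus z^*$ forward and then backward. Use the same order of vectors for all clauses.

At the turning point of one occurrence of $z^*$, insert a detour. Traverse the exit of $z^*|_j$ forward, then each other exit backward and forward, and finally the first exit backward.

This lists the $m$ nodes of clause $j$ cyclically. Consecutive nodes are within distance 7, because $\alpha$ changes only where its multiplier is at most 1. At each time $t$, all clauses have the same $y$.

Let $\pi(tK+j)$ be the node of clause $j$ at time $t$. Then $\|K\|_\pi\le7$ and $\|1\|_\pi\le(K+7)\ell$. Hence $\mathrm{OPT}\le K+14$.

**Unsatisfiable formulas.** We show that $\varphi(\pi)\le\ell/(10K)$ implies satisfiability. This bound gives
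$$\|K\|_\pi<\ell,\qquad \|1\|_\pi\le h/(10K).$$

For $0\le k<K$, call $(\pi(tK+k))_{t\in\mathbb Z_m}$ ring $k$. Nodes of different clauses are at least $\ell$ apart, so each ring stays within one clause. By counting, the rings correspond bijectively to the clauses, and each uses all nodes of its clause. At any time $t$, the $K$ current nodes are within $h/10$ of one another.

The first coordinate of ring 0 takes both values $0$ and $(N+1)h-1$. It changes by less than $\ell\le h/100$ per step. So there is an interval of times during which it stays in $[h/4,(N+3/4)h]$ and comes within $\ell$ of every midpoint $(i+\frac12)h$, for $0\le i\le N$.

During this interval, every ring has first coordinate at least $0.15h\ge\ell$ from both $0$ and $(N+1)h$. Its fourth coordinate then has the form $\alpha\ell$, so it cannot change. Each clause $j$ therefore keeps one local assignment $\alpha_j$ throughout the interval.

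For each $i\le N$, choose a time in the interval when ring 0 is within $\ell$ of the $i$th midpoint. All rings are then within $0.11h$ of that midpoint in the first coordinate. There, distinct strands are at least $0.39h$ apart, so all rings lie on one strand $a_i$ of bundle $i$.

For $i<N$, this shows that every $\alpha_j$ involving variable $i$ gives it the value $a_i$. For $i=N$, it shows that every ring is on an exit, so $\alpha_j$ satisfies clause $j$. Thus $(a_0,\dots,a_{N-1})$ satisfies the formula.

**The gap.** The two cases differ by a factor of at least $\ell/(10K(K+14))$, while $n=O(KN^5\ell^2)$. Take $\ell=(NK)^\theta$ for a sufficiently large constant $\theta=\theta(\varepsilon)$. The reduction then runs in polynomial time, and the gap is $\Omega(n^{1/2-\varepsilon/2})$. ∎
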